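# A sharp stability criterion for over-relaxations of the Forward-Backward algorithm under non-summable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study over-relaxations of the Forward-Backward algorithm, including FISTA, with inexact gradients and proximal maps. For a relaxation sequence of order $n^d$, Aujol and Dossal obtained convergence rates and weak convergence of the iterates when the gradient errors satisfy $\sum n^d\|e_n\|<\infty$. We show that their conclusions hold under a strictly weaker condition, which takes cancellations between errors into account. For prescribed bounds on sums of consecutive errors, we give a necessary and sufficient criterion made of three series. In particular, if $\ell$ consecutive errors near step $n$ add up to $O(n^{-\beta}\ell^H)$, convergence is guaranteed exactly when $\beta>d+\max(H,\frac{1+dH}{2})$. In this range the rate $o(n^{-1-d})$ holds without averaging.

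**Key-words.** Convex optimization, FISTA, inertial algorithms, inexact proximal map, non-summable errors.

## Introduction

Consider a real Hilbert space $\mathcal H$, a convex function $f:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient, and a proper convex l.s.c. function $g$. We are interested in the problem
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x).\tag{0.1}$$
We assume that it has a solution. Coercivity is not required.

The Forward-Backward algorithm (FB) and its acceleration FISTA [6] are standard methods for (0.1). Their stability was studied by Combettes and Wajs [9] for FB, and by Schmidt et al. [14] and Villa et al. [16] for FISTA. Building on [8], Aujol and Dossal [4] considered a family of inertial algorithms (iFB) going from FB ($d=0$) to FISTA ($d=1$). Their Theorems 3.5 and 4.1 assume that the gradient errors $e_n$ and the proximal precisions $\varepsilon_n$ satisfy
$$\sum n^d\|e_n\|<\infty,\qquad \sum n^d\sqrt{\varepsilon_n}<\infty\ \text{ (type 1)}\quad\text{or}\quad\sum n^{2d}\varepsilon_n<\infty\ \text{ (type 2)}.\tag{0.2}$$
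They conclude that the iterates converge weakly, and that the values converge at the rate $O(n^{-2d})$, or $O(n^{-1-d})$ after averaging.

Attouch et al. [2, 3] later treated general inertial coefficients. Jang and Ryu [11] and Boţ et al. [7] proved convergence of the iterates for the original parameters of FISTA, and Salzo [13] extended this to inexact steps. For deterministic absolute errors, [3, 13] still assume weighted summability of the norms. Atchadé et al. [1] allow cancellations in FB, but their deterministic theorem assumes the convergence of a series involving the unknown iterates.

Our aim is to determine how much can be gained from cancellations, using assumptions on the errors only. The contributions are the following.

1. The rates and the weak convergence of [4] hold when the sum of the norms is replaced by a smaller multiscale norm (Theorems 3.2 and 4.1). The original FISTA is covered, as are the type 0 approximations excluded from [4].
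2. Three series decide whether given tolerances guarantee convergence (Theorem 4.2). For polynomial tolerances we obtain the exact threshold, endpoint included (Corollary 4.3). For FISTA, the requirement $\beta>2$ of (0.2) becomes $\beta>(3+H)/2$.
3. Above this threshold, the last iterate has the rate $o(n^{-1-d})$ (Theorem 3.3).

Section 1 fixes the notation and Section 2 describes the errors. Sections 3 and 4 deal with the values and with the iterates. Section 5 compares the results with earlier work and Section 6 gives examples. The longer proofs are in Appendix A.

## 1. Notation and definitions

We denote by $x^*$ a minimizer of $F$, set $w(z)=F(z)-F(x^*)$, and fix $0<\gamma\le1/L$. Given a sequence $(t_n)_{n\ge1}$, let
$$\alpha_n=\frac{t_n-1}{t_{n+1}},\qquad \rho_n=t_{n-1}^2-t_n^2+t_n .$$

**Definition 1.1.** The sequence $(t_n)$ satisfies **T** if it is nondecreasing, $t_1=1$, $\rho_n\ge0$ for $n\ge2$, and $t_{2n}\le Dt_n$ for some constant $D$. It satisfies **T⁺** if moreover $\rho_n\ge ct_n$ for some $c>0$ and all $n\geq2$.

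Under **T** we have $0\le t_n-t_{n-1}\le1$, $t_n\le n$, $\alpha_n\in[0,1]$ and $1-\alpha_{n-1}\le2/t_n$.

The sequence of [6], for which $\rho_n=0$, satisfies **T**, and so does $t_n=(n+1)/2$. The family of [4] is
$$t_n=\Big(\frac{n+a-1}{a}\Big)^d,\quad\text{with } d=0,\ \text{ or } d\in(0,1]\text{ and } a>\max\big(1,(2d)^{1/d}\big).\tag{H1}$$
It satisfies **T⁺**, because $\rho_n\ge(1-2d/a^d)t_n$ by [4, Lemma 3.2].

Intervals of indices are intervals of integers, and $|I|$ is the cardinality of $I$. For a sequence $s$ we write $s(I)=\sum_{n\in I}s_n$. A *block* is an interval $(p,q]$ with $1\le p<q\le4p$. We set $J_k=(2^k,2^{k+1}]$ for $k\ge0$.

From now on $\ell$ ranges over $1,2,4,\dots$. A *dyadic interval* has the form $(j\ell,(j+1)\ell]$ with $j\in\mathbb N$. Every finite interval is the disjoint union of its maximal dyadic subintervals, and there are at most two of these of each length.

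We write $U\lesssim V$ for $U\le CV$. In the general estimates $C$ depends only on $D$, and on $c$ when **T⁺** is used. In asymptotic statements it may also depend on the constants in the hypotheses.

## 2. Inexact computations and size of the errors

We use the three notions of [4, Section 2]. A point $x$ approximates $\operatorname{Prox}_{\gamma g}(y)$ with precision $\varepsilon$

- with *type 0* if $\|x-\operatorname{Prox}_{\gamma g}(y)\|\le\sqrt{2\gamma\varepsilon}$;
- with *type 1* if it minimizes $g+\frac1{2\gamma}\|\cdot-y\|^2$ up to $\varepsilon$;
- with *type 2* if $(y-x)/\gamma\in\partial_\varepsilon g(x)$.

Here $\xi\in\partial_\varepsilon g(x)$ means that $g(z)\ge g(x)+\langle\xi,z-x\rangle-\varepsilon$ for all $z$. In each case there are $r$ and $\hat x$ such that
$$\frac{y-x-r}{\gamma}\in\partial_\varepsilon g(\hat x),\qquad\|\hat x-x\|\le\|r\|\le\sqrt{2\gamma\varepsilon}.\tag{2.1}$$
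For type 2, take $\hat x=x$ and $r=0$. For type 1, take $\hat x=x$; the existence of $r$ is [14, Lemma 2], also stated as [4, Lemma 2.5]. For type 0, take $\hat x=\operatorname{Prox}_{\gamma g}(y)$ and $r=\hat x-x$.

**Algorithm 1 (approximate iFB).** Start from $y_0=u_0=x_0$. For $n\ge1$, let $x_n$ be an approximation, with precision $\varepsilon_n$, of
$$\operatorname{Prox}_{\gamma g}\big(y_{n-1}-\gamma(\nabla f(y_{n-1})+e_n)\big).$$
Then set $v_n=x_n-x_{n-1}$, $\ u_n=x_{n-1}+t_nv_n$ and $y_n=x_n+\alpha_nv_n$.

Let $r_n,\hat x_n$ be given by (2.1). Define the *total error* $\tilde e_n$ and two related sequences by
$$\tilde e_n=\gamma e_n+r_n,\qquad s_n=t_n\tilde e_n,\qquad b_n=\hat x_n-x_n .$$
Then
$$x_n=y_{n-1}-\gamma(\nabla f(y_{n-1})+\xi_n)-\tilde e_n,\qquad\xi_n\in\partial_{\varepsilon_n}g(\hat x_n),\tag{2.2}$$
$$x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac1{t_n}u_n,\qquad u_n-u_{n-1}=t_n(x_n-y_{n-1}).\tag{2.3}$$
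We also set
$$w_n=w(\hat x_n),\quad\delta_n=\tfrac12\|v_n\|^2,\quad E_n=\gamma w_n+\delta_n,\quad\mathcal E_n(z)=\gamma t_n^2w_n+\tfrac12\|u_n-z\|^2 .$$
For types 1 and 2, $b_n=0$ and $w_n=F(x_n)-F(x^*)$. For type 0 the values are taken at $\hat x_n$, since $F(x_n)$ may be infinite.

**Definition 2.1.** For an interval $K$, let
$$\sigma_\ell(s;K)=\Big(\sum_{I\subset K\text{ dyadic},\ |I|=\ell}\|s(I)\|^2\Big)^{1/2}.$$
For a block $J=(p,q]$, let $\kappa_\ell=\min(\ell,\,1+t_p/\ell)$ and
$$\|s\|_J=\inf_{s=s'+s''}\Big\{\sum_{n\in J}\|s'_n\|+\sum_\ell\sqrt{\kappa_\ell}\,\sigma_\ell(s'';J)\Big\}.\tag{2.4}$$

Since $\kappa_\ell\ge1$, we have
$$\Big(\sum_{n\in J}\|s_n\|^2\Big)^{1/2}\le\|s\|_J\le\sum_{n\in J}\|s_n\|,\qquad\|s(I)\|\le2\|s\|_J\ \text{ for every interval }I\subset J.\tag{2.5}$$
The last bound follows by splitting $I$ into maximal dyadic intervals.

**Lemma 2.2.** *Assume **T**. Let $J=(p,q]$ be a block, $\tau=t_p$ and $H\in[0,1]$. Suppose that $\|\tilde e(I)\|\le\mu|I|^H$ for every interval $I\subset J$. Then $\|s(I)\|\lesssim\tau\mu|I|^H$ for these intervals, and*
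$$\|s\|_J\lesssim\tau\mu|J|^{1/2}\sum_{\ell\le|J|}\Big(\ell^{H-1/2}+\ell^H\min(1,\sqrt\tau/\ell)\Big).\tag{2.6}$$

*Proof.* Since $(t_n)$ is monotone, summation by parts gives $\|s(I)\|\le2t_q\mu|I|^H$. Hence $\sigma_\ell(s;J)\lesssim(|J|/\ell)^{1/2}\tau\mu\ell^H$. Take $s'=0$ in (2.4) and use $\kappa_\ell\le1+\min(\ell,\tau/\ell)$. ∎

**Definition 2.3.** For $H\in[0,1]$, we write $\tilde e\in\mathcal C(\beta,H)$ if there is $C$ such that $\|\tilde e(I)\|\le Cn^{-\beta}|I|^H$ for all $n\geq1$ and all intervals $I\subset[n,4n]$. We set
$$\beta_*=\beta_*(d,H)=d+\max\Big(H,\frac{1+dH}2\Big).$$

Thus $H=1$ only says that $\|\tilde e_n\|=O(n^{-\beta})$, and a smaller $H$ means more cancellation. Each term of the sum in (2.6) is at most $2\max(|J|^{H-1/2},\tau^{H/2})$. So if $t_n\asymp n^d$ and $\tilde e\in\mathcal C(\beta,H)$, every block $J=(p,q]$ satisfies
$$\|s\|_J\lesssim(|J|/q)^{1/2}\,q^{\beta_*-\beta}\ln q.\tag{2.7}$$

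## 3. Convergence rates of inertial FB under non-summable perturbations

The energy inequalities for Algorithm 1 contain the error terms $\langle s_n,u_n-z\rangle$ and $\langle s_n,x_{n-1}-z\rangle$, and the remainder
$$\eta_n=\gamma t_n^2\varepsilon_n+\big(\|u_n-u_{n-1}\|+\|s_n\|+t_n\|b_n\|\big)\big(t_n\|b_n\|+t_{n-1}\|b_{n-1}\|\big),$$
where $t_0=0$ and $b_0=0$. For a block $J=(p,q]$, put
$$\nu_J=\|s\|_J+\Big(\sum_{n=p}^qt_n^2\|b_n\|^2\Big)^{1/2},\qquad B_J=\gamma\sum_{n\in J}t_n^2\varepsilon_n .$$
Our convergence results rest on the following estimate.

**Proposition 3.1.** *Assume **T**. Let $J=(p,q]$ be a block, let $z\in\operatorname{dom}g$, and set*
$$R^2=\|x_p-z\|^2+t_p^2E_p+\gamma t_p|J|\,w(z)+\nu_J^2+B_J .$$
*Then for every $m\in J$,*
$$\Big|\sum_{n=p+1}^m\langle s_n,u_n-z\rangle\Big|+\Big|\sum_{n=p+1}^m\langle s_n,x_{n-1}-z\rangle\Big|+\sum_{n\in J}\eta_n\lesssim\nu_JR+B_J.\tag{3.1}$$

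*Proof.* See Subsection A.2. ∎

Write $\nu_k=\nu_{J_k}$, $\ B=\gamma\sum_{n\ge1}t_n^2\varepsilon_n$, and
$$A_1=\|s_1\|+\sum_{k\ge0}\nu_k,\qquad A_2=\|s_1\|+\sum_{k\ge0}\|s(J_k)\|+\Big(\sum_{k\ge0}\nu_k^2\Big)^{1/2}.$$
By (2.5), $A_2\le3A_1$. Also by (2.5), under (H1) the hypothesis (0.2) implies $A_1+B<\infty$.

**Theorem 3.2.** *Assume that $B<\infty$ and that one of the following holds:*

*(a) $(t_n)$ satisfies **T** and $A:=A_1<\infty$;*

*(b) $(t_n)$ satisfies **T⁺** and $A:=A_2<\infty$.*

*Then, for every minimizer $x^*$, the sequence $\mathcal E_n(x^*)$ converges and*
$$\sup_{n\ge1}\big(t_n^2E_n+\|u_n-x^*\|^2\big)+\gamma\sum_{n\ge2}\rho_nw_{n-1}\lesssim\|x_0-x^*\|^2+A^2+B.\tag{3.2}$$
*In case (b), $\sum t_nE_n$ obeys the same bound and $t_n^2E_n\to0$.*

*Proof.* See Subsection A.3. ∎

Under (H1) this gives $E_n=o(n^{-2d})$ and $\sum n^dE_n<\infty$. By convexity, the weighted average $z_n=\sum_{j\le n}t_j\hat x_j/\sum_{j\le n}t_j$ satisfies $w(z_n)=O(n^{-1-d})$. We thus recover the rates of [4, Theorem 3.5]. For polynomially decaying errors, averaging is unnecessary.

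**Theorem 3.3.** *Assume (H1). Suppose that $\tilde e\in\mathcal C(\beta,H)$ with $\beta>\beta_*$, and that $\varepsilon_n=O(n^{-\beta'})$ with $\beta'>1+2d$. Then $A_1+B<\infty$, and*
$$w_n=o(n^{-1-d}),\qquad\delta_n=o(n^{-1-d}).$$

*Proof.* See Subsection A.4. ∎

## 4. Convergence of the iterates

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, $(x_n)$ converges weakly to a minimizer of $F$.*

*Proof.* We subtract two energies, as in [7, 11, 13]. By (3.2) and (2.3), $(x_n)$ is bounded. If $t_n\to\infty$, then $w_n\to0$ by (3.2). Otherwise $\rho_n\to\lim t_n\ge1$, so $\sum w_n<\infty$. Since $B<\infty$, we also have $b_n\to0$. Every weak cluster point of $(x_n)$ is therefore a minimizer.

Let $x',x''$ be two cluster points. The difference $\mathcal E_n(x')-\mathcal E_n(x'')$ converges, so $c_n=\langle u_n,x'-x''\rangle$ has a limit $c_\infty$. By (2.3), the sequence $a_n=\langle x_n,x'-x''\rangle$ satisfies, for $n>m$,
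$$|a_n-c_\infty|\le|a_m-c_\infty|\prod_{j=m+1}^n\Big(1-\frac1{t_j}\Big)+\sup_{j>m}|c_j-c_\infty| .$$
As $\sum1/t_j=\infty$, we get $a_n\to c_\infty$. Hence $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, that is, $x'=x''$. ∎

We now characterize the tolerances which guarantee convergence. Let $(\mu_k)$ and $(\bar\varepsilon_k)$ be arbitrary nonnegative sequences. Consider errors such that, for all $k$,
$$\|\tilde e(I)\|\le\mu_k|I|^H\ \text{ for every interval }I\subset J_k,\qquad\varepsilon_n\le\bar\varepsilon_k\ \text{ for }n\in J_k.\tag{4.1}$$

**Theorem 4.2.** *Assume (H1), $H\in(0,1]$ and $(d,H)\ne(0,\frac12)$. The following are equivalent.*

1. *For every problem (0.1), every run of Algorithm 1 satisfying (4.1) converges weakly to a minimizer.*
2. *The three series below converge:*
$$\sum_k2^{k(d+H)}\mu_k,\qquad\sum_k2^{k(1+2d+dH)}\mu_k^2,\qquad\sum_k2^{k(1+2d)}\bar\varepsilon_k.\tag{4.2}$$

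*If one series diverges, there is a run satisfying (4.1), with $F$ coercive and type 2 approximations, which has no weak limit. This last assertion holds for all $d,H\in[0,1]$.*

*Proof.* Assume 2. The third series gives $B<\infty$, and $\sum t_n^2\|b_n\|^2\le2B$. By Lemma 2.2, the first series gives $\sum\|s(J_k)\|<\infty$.

Let $N=2^k$ and $\tau=t_N\asymp N^d$. If $H=1$, then $\|s\|_{J_k}\lesssim\mu_kN^{d+1}$ by (2.5). If $0<H<1$, summing geometric series gives
$$\sum_\ell\ell^H\min(1,\sqrt\tau/\ell)\lesssim\tau^{H/2},\qquad\sum_{\ell\le N}\ell^{H-1/2}\lesssim N^{H-1/2}+\tau^{H/2}.$$
For $H=\frac12$, the second bound uses $k+1\lesssim\tau^{1/4}$, which holds because $d>0$. In all cases,
$$\|s\|_{J_k}\lesssim\mu_k\big(N^{d+H}+N^{d+(1+dH)/2}\big),$$
which is square summable by (4.2). So $A_2<\infty$ and Theorem 4.1 applies.

The nonconvergent runs are constructed in Subsection A.5. ∎

For polynomial tolerances no pair $(d,H)$ has to be excluded.

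**Corollary 4.3.** *Assume (H1) and $H\in[0,1]$. The conditions $\tilde e\in\mathcal C(\beta,H)$ and $\varepsilon_n=O(n^{-\beta'})$ guarantee weak convergence to a minimizer, for every problem (0.1), if and only if*
$$\beta>d+\max\Big(H,\frac{1+dH}2\Big)\qquad\text{and}\qquad\beta'>1+2d.\tag{4.3}$$
*For $\beta\le\beta_*$, convergence can fail in $\mathbb R^5$, with $F$ coercive and exact proximal maps.*

*Sufficiency holds for every sequence $t_n\asymp n^d$ satisfying **T**, together with $w_n=O(n^{-2d})$. This includes the FISTA of [6].*

*Proof.* Under (4.3), the bounds (2.7) and $\|b_n\|^2\le2\gamma\varepsilon_n$ show that $\nu_k$ decays geometrically, and $B<\infty$. Theorems 3.2(a) and 4.1 apply. The condition on $\beta'$ is necessary by the last assertion of Theorem 4.2. The example in $\mathbb R^5$ is given in Subsection A.6. ∎

**Corollary 4.4.** *Let $t_n\asymp n^d$ satisfy **T**, and let (4.3) hold. Suppose that $\varepsilon_n=O(n^{-\beta'})$ and that the total errors are random, with*
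$$\mathbb E\|\tilde e(I)\|^2\le Cn^{-2\beta}|I|^{2H}\quad\text{for all $n$ and all intervals }I\subset[n,4n].$$
*Then, almost surely, $w_n=O(n^{-2d})$ and $(x_n)$ converges weakly to a minimizer.*

*Proof.* Apply the proof of Lemma 2.2 in the Hilbert space of square integrable random vectors. It bounds $\sum_\ell\sqrt{\kappa_\ell}\,(\mathbb E\,\sigma_\ell(s;J_k)^2)^{1/2}$ by the right side of (2.7). So $\sum_k\sum_\ell\sqrt{\kappa_\ell}\,\sigma_\ell(s;J_k)$ has finite expectation, and $A_1<\infty$ almost surely. ∎

## 5. Discussion

The table gives the critical decay exponent $\beta$ of the errors.

| | FB | $d=\frac12$ | FISTA |
|---|---|---|---|
| Summability condition [3, 4, 13], any $H$ | $1$ | $3/2$ | $2$ |
| Corollary 4.3, $H=\frac12$ | $1/2$ | $9/8$ | $7/4$ |
| Corollary 4.3, $H=0$ | $1/2$ | $1$ | $3/2$ |

The gain is strict for every $H<1$. For $H=1$, Theorem 4.2 shows that the type 2 conditions in (0.2) are optimal among bounds on the error sizes that are constant on each $J_k$.

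The first series in (4.2) measures the displacement caused directly by the errors. The second comes from a resonance. Errors of frequency $t_n^{-1/2}$ can maintain a small oscillation, which pushes the iterates along the set of minimizers. Type 2 errors can maintain the same oscillation, and this gives the third series.

Several ingredients come from earlier work. The energies are those of [4, 6, 8]. Pairing time regularity of order $1/2$ with an irregular forcing is the principle of Young integration, which Bechtold and Wichmann [5] use for the solvability of locally monotone evolution equations. Here the regularity must be proved for a discrete inertial scheme over an infinite horizon, and it changes at the scales $\sqrt{t_n}$ and $t_n$. For exact computations, the rate $o(n^{-1-d})$ goes back to Attouch and Cabot [2]. The comparison with a recent iterate in Subsection A.4 follows an idea of Shamir and Zhang [15].

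Three limitations should be noted.

- When $H=0$ or $(d,H)=(0,\frac12)$, (2.6) gives sufficiency in Theorem 4.2 with an extra factor $(k+1)^2$ in the second series. We do not claim that this factor is needed.
- Hypothesis **T** includes monotonicity and doubling, which [13] does not need for summable errors.
- Corollary 4.4 uses no independence or conditional centering. It does not supersede the analyses in [1, 10, 13], which exploit martingale or Markov structure.

## 6. Examples

*Oscillating bias.* Take exact proximal maps and $e_n=n^{-\beta}\zeta_n$, where $(\zeta_n)$ has bounded partial sums, for instance because it is periodic with zero mean. Then $\tilde e\in\mathcal C(\beta,0)$, and $\beta>d+\frac12$ is enough.

*Error feedback.* Suppose that the gradients are exact and that an inner solver returns a type 1 approximation together with its residual $r_n$. As in classical noise shaping, add $r_{n-1}$ to the argument of the next proximal map, that is, take $\gamma e_n=-r_{n-1}$ with $r_0=0$. If $\varepsilon_n=O(n^{-\beta'})$, the total error $\tilde e_n=r_n-r_{n-1}$ belongs to $\mathcal C(\beta'/2,0)$. Any $\beta'>1+2d$ is then enough, whereas (0.2) requires $\beta'>2+2d$.

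*Uncorrelated noise.* Take exact proximal maps. If $\mathbb E\langle e_m,e_n\rangle=0$ for $m\ne n$ and $\mathbb E\|e_n\|^2=O(n^{-2\beta})$, Corollary 4.4 applies with $H=\frac12$ as soon as $\beta>\frac12+\frac{5d}4$.

## Appendix A. Proofs

After multiplying $f,g,\xi_n,\varepsilon_n$ and $e_n$ by $\gamma$, we may assume that $\gamma=1$ and that $\nabla f$ is $1$-Lipschitz.

### A.1. Two lemmas

For $n\ge2$, set
$$\pi_n=\hat x_n-y_{n-1}-\nabla f(\hat x_n)+\nabla f(y_{n-1}),\qquad\chi_n=\nabla f(\hat x_{n-1})-\nabla f(y_{n-1}),$$
$$\Gamma_n=\tfrac12t_n^2\|\pi_n\|^2+\tfrac12t_n(t_n-1)\|\chi_n\|^2 .$$

**Lemma A.1.** *Assume **T**. For $n\ge2$ and $z\in\operatorname{dom}g$,*
$$\mathcal E_n(z)-\mathcal E_{n-1}(z)+\rho_nw_{n-1}+\Gamma_n\le t_nw(z)-\langle s_n,u_n-z\rangle+\eta_n,\tag{A.1}$$
$$t_n^2E_n-t_{n-1}^2E_{n-1}+t_{n-1}\delta_{n-1}\le(t_n^2-t_{n-1}^2)w_{n-1}-\langle s_n,u_n-x_{n-1}\rangle+2\eta_n.\tag{A.2}$$
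*Moreover, $\mathcal E_1(x^*)+E_1\lesssim\|x_0-x^*\|^2+\|s_1\|^2+\varepsilon_1$.*

*Proof.* A convex function $\phi$ with $1$-Lipschitz gradient satisfies
$$\phi(z)\ge\phi(y)+\langle\nabla\phi(y),z-y\rangle+\tfrac12\|\nabla\phi(z)-\nabla\phi(y)\|^2;$$
see [12, Theorem 2.1.5], whose proof holds in Hilbert spaces. Apply this to $f$ at $(z,y_{n-1})$ and to $\frac12\|\cdot\|^2-f$ at $(\hat x_n,y_{n-1})$. Add the inequality expressing $\xi_n\in\partial_{\varepsilon_n}g(\hat x_n)$. With $G_n=\nabla f(y_{n-1})+\xi_n$, we get
$$F(\hat x_n)-F(z)+\tfrac12\|\pi_n\|^2+\tfrac12\|\nabla f(z)-\nabla f(y_{n-1})\|^2\le\langle G_n,\hat x_n-z\rangle+\tfrac12\|\hat x_n-y_{n-1}\|^2+\varepsilon_n .$$

Put $\Delta=u_n-u_{n-1}$. By (2.2) and (2.3), $t_nG_n=-\Delta-s_n$. Add $t_n$ times the last inequality to $t_n(t_n-1)$ times the same inequality with $\hat x_{n-1}$ in place of $z$. This gives
$$\begin{aligned}t_n^2w_n-t_n(t_n-1)w_{n-1}-t_nw(z)+\Gamma_n\le{}&-\langle\Delta+s_n,\ u_n-z+t_nb_n-(t_n-1)b_{n-1}\rangle\\&+\tfrac12\|\Delta+t_nb_n\|^2+t_n^2\varepsilon_n .\end{aligned}$$
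We have $-\langle\Delta,u_n-z\rangle+\frac12\|\Delta\|^2=\frac12\|u_{n-1}-z\|^2-\frac12\|u_n-z\|^2$. The terms containing $b$ add up to
$$(t_n-1)\langle\Delta+s_n,b_{n-1}\rangle-t_n\langle s_n,b_n\rangle+\tfrac12t_n^2\|b_n\|^2\le\eta_n-t_n^2\varepsilon_n .$$
Since $t_n(t_n-1)=t_{n-1}^2-\rho_n$, this proves (A.1).

Now take $z=\hat x_{n-1}$ in (A.1). Then
$$\tfrac12\|u_n-z\|^2-\tfrac12\|u_{n-1}-z\|^2=t_n^2\delta_n-(t_{n-1}-1)^2\delta_{n-1}-\langle\Delta,b_{n-1}\rangle .$$
Using $\langle\Delta+s_n,b_{n-1}\rangle\le\eta_n$ and $2t_{n-1}-1\ge t_{n-1}$, we obtain (A.2).

For $n=1$ only the inequality at $z=x^*$ is needed, and the same computation gives
$$\mathcal E_1(x^*)\le\tfrac12\|x_0-x^*\|^2-\langle s_1,u_1-x^*\rangle+\eta_1 .$$
The last claim follows from Young's inequality, $u_1=x_1$ and $\|b_1\|^2\le2\varepsilon_1$. ∎

For a sequence $(z_n)$ and a dyadic interval $I$, let $\bar z_I$ be the mean of $z$ over $I$. If $I$ has left and right halves $I^-$ and $I^+$, set $\Delta_Iz=\bar z_{I^+}-\bar z_{I^-}$.

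**Lemma A.2.** *For a finite interval $K$ and any sequences $s,z$ in $\mathcal H$,*
$$\Big|\sum_{n\in K}\langle s_n,z_n\rangle\Big|\le\sum_\ell\sigma_\ell(s;K)\bigg[2\max_{n\in K}\|z_n\|+\Big(\sum_{I\subset K\text{ dyadic},\ |I|=2\ell}\|\Delta_Iz\|^2\Big)^{1/2}\bigg].$$

*Proof.* For a dyadic interval $I$ with $|I|\ge2$,
$$\langle s(I^-),\bar z_{I^-}\rangle+\langle s(I^+),\bar z_{I^+}\rangle=\langle s(I),\bar z_I\rangle+\tfrac12\langle s(I^+)-s(I^-),\Delta_Iz\rangle .$$
Sum this identity over all such $I\subset K$. After cancellation,
$$\sum_{n\in K}\langle s_n,z_n\rangle=\sum_{I\text{ maximal}}\langle s(I),\bar z_I\rangle+\tfrac12\sum_{|I|\ge2}\langle s(I^+)-s(I^-),\Delta_Iz\rangle .$$
The first sum has at most two terms of each length. In the second, apply the Cauchy-Schwarz inequality at each length. ∎

### A.2. Proof of Proposition 3.1

Write $\tau=t_p$ and $\nu=\nu_J$. We have $\tau\le t_n\le D^2\tau$ for $p\le n\le q$. Fix a splitting $s=s'+s''$ whose cost in (2.4) is at most $2\nu$. Let $x^-_n=x_{n-1}$. For an interval $K\subset J$, define
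$$V_\ell(K)^2=\sum_{I\subset K\text{ dyadic},\ |I|=2\ell}\big(\|\Delta_Iu\|^2+\|\Delta_Ix^-\|^2\big),$$
$$\Lambda(K)=\sum_{n\in K}\|s'_n\|+2\sum_\ell\sigma_\ell(s'';K),\qquad\Pi(K)=\sum_\ell\sigma_\ell(s'';K)V_\ell(K).$$
These quantities increase with $K$. By Lemma A.2, for every $z'\in\mathcal H$,
$$\Big|\sum_{n\in K}\langle s_n,u_n-z'\rangle\Big|\le\Lambda(K)\max_{n\in K}\|u_n-z'\|+\Pi(K),\tag{A.3}$$
and the same holds with $x^-$ in place of $u$.

Introduce the finite quantities
$$M=\max_{p\le n\le q}\max\big(\|u_n-z\|,\|x_n-z\|\big),\qquad U^2=\sum_{n\in J}\|u_n-u_{n-1}\|^2,\qquad\Omega=\max_\ell\frac{V_\ell(J)}{\sqrt{\kappa_\ell}},$$
and $X=R+M+U+\Omega$. For disjoint intervals $K_i\subset J$, the Minkowski and Cauchy-Schwarz inequalities give
$$\Big(\sum_i\Lambda(K_i)^2\Big)^{1/2}\le4\nu,\qquad\sum_i\Pi(K_i)\le2\nu\Omega.\tag{A.4}$$
By (2.5), we also have $\sum_J\eta_n\lesssim B_J+\nu(U+\nu)$. Consequently,
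$$\text{the left side of (3.1) is }\lesssim\nu X+B_J\lesssim RX.\tag{A.5}$$
It remains to prove that $X\lesssim R$.

**Step 1: energies.** Since $u_p=x_p+(t_p-1)v_p$, we have $\mathcal E_p(z)\lesssim R^2$. Summing (A.1) and using (A.5), we find
$$\max_{p\le n\le q}\mathcal E_n(z)+\sum_{n\in J}(\rho_nw_{n-1}+\Gamma_n)\lesssim RX .$$
By (2.3), $x_n$ is a convex combination of $x_p,u_{p+1},\dots,u_n$, so $M^2\lesssim RX$. Moreover,
$$\sum_{n\in J}(t_n^2-t_{n-1}^2)w_{n-1}\le t_q^2\max_{p\le n\le q}w_n\lesssim RX .$$
As $t_n=\rho_n+t_n^2-t_{n-1}^2$, it follows that $\sum_Jt_nw_{n-1}\lesssim RX$. Summing (A.2) then bounds the velocities. Altogether,
$$M^2+\tau^2\max_{p\le n\le q}E_n+\tau\sum_{n=p}^qE_n+\sum_{n\in J}\Gamma_n\lesssim RX.\tag{A.6}$$

**Step 2: increments of $u$.** For $n\in J$, put
$$\hat v_n=\hat x_n-\hat x_{n-1},\qquad\zeta_n=\nabla f(\hat x_n)-\nabla f(\hat x_{n-1}),\qquad P_n=\nabla f(\hat x_n)+\xi_n .$$
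The definitions and (2.2) give
$$x_n-y_{n-1}=\pi_n+\chi_n+\zeta_n-b_n,\qquad P_n=b_n-\tilde e_n-\pi_n.\tag{A.7}$$
We have $t_n^2\le2t_n(t_n-1)+1$ and $\|\chi_n\|\le\|v_{n-1}\|+\|b_{n-1}\|$. So (A.6) and (2.5) imply
$$\tau^2\sum_{n\in J}\big(\|\pi_n\|^2+\|\chi_n\|^2+\|P_n\|^2\big)+\tau^2\max_{n\in J}\|\hat v_n\|^2\lesssim RX.\tag{A.8}$$

We next estimate $\zeta_n$. First, $\|\zeta_{p+1}\|\le\|\hat v_{p+1}\|$. For $n\ge p+2$, co-coercivity gives $\|\zeta_n\|^2\le\langle\zeta_n,\hat v_n\rangle$, and the definition of $\partial_\varepsilon g$ gives $\langle\xi_n-\xi_{n-1},\hat v_n\rangle\ge-\varepsilon_n-\varepsilon_{n-1}$. Hence
$$\|\zeta_n\|^2\le\langle P_n-P_{n-1},\hat v_n\rangle+\varepsilon_n+\varepsilon_{n-1}.$$
Summation by parts yields
$$\sum_{n=p+2}^q\|\zeta_n\|^2\le\langle P_q,\hat v_q\rangle-\langle P_{p+1},\hat v_{p+1}\rangle-\sum_{n=p+2}^q\langle P_{n-1},\hat v_n-\hat v_{n-1}\rangle+2\sum_{n\in J}\varepsilon_n .$$
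Now $v_n-v_{n-1}=(u_n-u_{n-1})/t_n-(1-\alpha_{n-1})v_{n-1}$, with $0\le1-\alpha_{n-1}\le2/t_n$. Therefore
$$\tau^2\sum_{n=p+2}^q\|\hat v_n-\hat v_{n-1}\|^2\lesssim U^2+\sum_{n\in J}\delta_n+\nu^2\lesssim X^2 .$$
With (A.8), this gives $\tau^2\sum_J\|\zeta_n\|^2\lesssim\sqrt{RX}\,X$. By (2.3) and (A.7), we conclude that
$$U^2\lesssim R^{1/2}X^{3/2}.\tag{A.9}$$

**Step 3: oscillations at every scale.** For a dyadic $I\subset J$, we have $\|\Delta_Iu\|\le\sum_I\|u_n-u_{n-1}\|$ and $\|\Delta_Ix^-\|\le\sum_I\|v_n\|$. Hence
$$V_\ell(J)^2\le2\ell\Big(U^2+\sum_{n\in J}\|v_n\|^2\Big)\lesssim\ell\,R^{1/2}X^{3/2}.\tag{A.10}$$

For a second bound, let $I=(m,m+2\ell]\subset J$ be dyadic and let $m\le j\le m+\ell$. Put
$$M_j=\max_{j\le n\le m+2\ell}\max\big(\|u_n-\hat x_j\|,\|x_n-\hat x_j\|\big).$$
Sum (A.1) over $(j,n]$ with the comparison point $\hat x_j$, and use (A.3) and (2.3). This gives
$$M_j^2\lesssim\tau(\tau+\ell)E_j+\|b_j\|^2+\sum_{n\in I}\eta_n+\Lambda(I)M_j+\Pi(I).$$
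By Young's inequality, $\Lambda(I)M_j$ may be replaced by $\Lambda(I)^2$. Next,
$$\Delta_Iu=\frac1\ell\sum_{j=m+1}^{m+\ell}(u_{j+\ell}-u_j),\qquad\Delta_Ix^-=\frac1\ell\sum_{j=m}^{m+\ell-1}(x_{j+\ell}-x_j),$$
so that $\|\Delta_Iu\|^2+\|\Delta_Ix^-\|^2\le\frac8\ell\sum_{j=m}^{m+\ell}M_j^2$.

Sum over the disjoint intervals $I$ of length $2\ell$. By (A.4), (A.5) and (A.6),
$$V_\ell(J)^2\lesssim\Big(1+\frac\tau\ell\Big)\tau\sum_{j=p}^qE_j+\sum_{n\in J}\eta_n+\nu^2+\nu\Omega\lesssim\Big(1+\frac\tau\ell\Big)RX .$$
Together with (A.10), this shows that $\Omega^2\lesssim R^{1/2}X^{3/2}$.

The three steps give $X^2\lesssim R^{1/2}X^{3/2}$, hence $X\lesssim R$. The first bound in (A.5) now proves (3.1). ∎

### A.3. Proof of Theorem 3.2

Let $Y_0^2=\|x_0-x^*\|^2+A^2+B$. Fix $K\geq1$ and set
$$Y^2=Y_0^2+\max_{1\le n\le2^K}\mathcal E_n(x^*)+\sum_{n=2}^{2^K}\rho_nw_{n-1}.$$
In case (b), add $\sum_{n\le2^K}t_nE_n$ to this definition. By (2.3), $t_nv_n=u_n-x_{n-1}$ and $\|b_n\|^2\le2B$, we have
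$$\|x_n-x^*\|+\|\hat x_n-x^*\|+t_n\sqrt{E_n}\lesssim Y\qquad(1\le n\le2^K).$$

For each $k$ we choose a block $J'_k\supset J_k$ and a point $z_k$, independently of $K$. Let $R_k$ be the corresponding number $R$ in Proposition 3.1.

- In case (a), and for $k=0$ in case (b), take $J'_k=J_k$ and $z_k=x^*$. Then $R_k\lesssim Y$ for $k<K$.
- In case (b) with $k\ge1$, let $p$ minimize $t_nE_n$ over $J_{k-1}$. Take $J'_k=(p,2^{k+1}]$ and $z_k=\hat x_p$.

In the second situation, each dyadic subinterval of $J'_k$ lies in $J_{k-1}$ or in $J_k$, and the weights $\kappa_\ell$ of the three blocks are comparable. Hence $\nu_{J'_k}\lesssim\nu_{k-1}+\nu_k$. Since $t_p\le2^k$,
$$R_k^2\lesssim\sum_{n\in J_{k-1}}t_nE_n+\nu_{k-1}^2+\nu_k^2+B_{J'_k},$$
so $\sum_{k<K}R_k^2\lesssim Y^2$ in case (b). In both cases we obtain
$$\sum_{k<K}\big(\nu_{J'_k}R_k+B_{J'_k}\big)\lesssim Y_0Y.\tag{A.11}$$

Let $Z_m$ denote any of the three sums
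$$\sum_{n=2}^m\langle s_n,u_n-x^*\rangle,\qquad\sum_{n=2}^m\langle s_n,x_{n-1}-x^*\rangle,\qquad\sum_{n=2}^m\eta_n .$$
A sum over $(2^k,m]$ is the difference of two sums starting at the left end of $J'_k$. So Proposition 3.1 and $\|z_k-x^*\|\lesssim Y$ give, for $k<K$ and $m\in J_k$,
$$|Z_m-Z_{2^k}|\lesssim\nu_{J'_k}R_k+B_{J'_k}+Y\,\big\|s\big((2^k,m]\big)\big\|.\tag{A.12}$$
By (2.5), $\|s((2^k,m])\|\le2\nu_k\le2A$ and $\sum_k\|s(J_k)\|\le2A$. Thus $|Z_m|\lesssim Y_0Y$ for $m\le2^K$.

Summing (A.1) with $z=x^*$, and using the last claim of Lemma A.1, we get
$$\max_{n\le2^K}\mathcal E_n(x^*)+\sum_{n=2}^{2^K}\rho_nw_{n-1}\lesssim Y_0Y .$$
In case (b) we have $t_n^2-t_{n-1}^2\le t_n\le\rho_n/c$. Summing (A.2) then also gives $\sum_{n\le2^K}t_nE_n\lesssim Y_0Y$. Hence $Y\lesssim Y_0$, uniformly in $K$. This proves the stated bounds.

Now let $K\to\infty$ in (A.11) and (A.12). We find that $\sum_k|Z_{2^{k+1}}-Z_{2^k}|<\infty$ and $\max_{m\in J_k}|Z_m-Z_{2^k}|\to0$. So the three sequences $(Z_m)$ converge.

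By (A.1), the nonnegative sequence $\mathcal E_n(x^*)$ is the sum of a nonincreasing sequence and a convergent one, so it converges. In case (b), (A.2) shows in the same way that $t_n^2E_n$ converges. Its limit is $0$, because $\sum t_nE_n<\infty$ and $\sum1/t_n=\infty$. ∎

### A.4. Proof of Theorem 3.3

By (2.7) and the assumption on $\varepsilon_n$, there is $\theta>0$ such that every block $J=(p,q]$ satisfies
$$\nu_J^2+B_J\lesssim|J|\,q^{-1-3\theta}.\tag{A.13}$$
Thus $A_1+B<\infty$ and Theorem 3.2(b) applies. This settles the case $d=1$.

Let $d<1$, let $q$ be large, and put $\tau=t_q$. For real $\lambda\in[\tau,q/2]$, define
$$\Theta(\lambda)=\frac{q^{-1-\theta}}\tau+\min_{q-\lambda\le n\le q}E_n,\qquad\lambda'=\max(\tau,q^{-\theta}\lambda).$$
Let $p$ attain the minimum. We claim that
$$\tau^2E_q+\tau\sum_{n=p}^q(E_n-E_p)\lesssim\tau\lambda'\,\Theta(\lambda).\tag{A.14}$$

This is clear if $p=q$. Otherwise apply Proposition 3.1 with $J=(p,q]$ and $z=\hat x_p$. By (A.13), $\nu_J^2+B_J\lesssim q^{-2\theta}\tau\lambda\Theta(\lambda)$, and therefore $R^2\lesssim\tau\lambda\Theta(\lambda)$. The right side of (3.1) is thus $\lesssim q^{-\theta}\tau\lambda\Theta(\lambda)$.

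Let $c_n=t_n-2(t_n^2-t_{n-1}^2)$. Then $c_n\le t_{n-1}$ and $\sum_J(t_n-c_n)\le2\tau^2$. Since $d<1$ and $q$ is large, $c_n\gtrsim\tau$ on $J$. Adding (A.1) and (A.2) and summing over $J$, we obtain
$$\tau^2E_q+\sum_{n\in J}c_n(E_{n-1}-E_p)\lesssim\tau^2E_p+\|b_p\|^2+q^{-\theta}\tau\lambda\Theta(\lambda).$$
Since $E_n\ge E_p$ on $[p,q]$, this proves (A.14).

It follows that $\Theta(\lambda')\lesssim\Theta(\lambda)$. Indeed, if $p\ge q-\lambda'$ the two are equal. Otherwise, average (A.14) over the indices in $[q-\lambda',q]$, of which there are at least $\lambda'$.

Starting from $\lambda=q/2$, at most $\lceil1/\theta\rceil$ applications of $\lambda\mapsto\lambda'$ lead to $\lambda=\tau$. A last use of (A.14) gives
$$E_q\lesssim\Theta(\tau)\lesssim\Theta(q/2).$$
Finally, $\Theta(q/2)=o(q^{-1-d})$, because $\sum n^dE_n<\infty$. ∎

### A.5. End of the proof of Theorem 4.2

Take $f=0$, and write
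$$\mathcal Dx_n=x_n-2x_{n-1}+x_{n-2}+(1-\alpha_{n-1})(x_{n-1}-x_{n-2}),\qquad\mathcal Dx_1=x_1-x_0 .$$
This is $x_n-y_{n-1}$. Any sequence of points at which $g$ is differentiable is therefore a run of Algorithm 1, with exact proximal maps and
$$e_n=-\mathcal Dx_n-\nabla g(x_n).\tag{A.15}$$
We shall prescribe a nonconvergent sequence for which these errors are small.

Let $N=2^k$ be large and $\tau=N^d$. For a smooth function $h$ of a real variable $n$, write $h=\mathcal O(\lambda)$ if
$$|h^{(j)}(n)|\le C_j\lambda N^{-j}\quad\text{for all }j\ge0$$
within bounded distance of $[N,2N]$, with constants independent of $k$. The orders of two factors multiply. If $h=\mathcal O(\lambda)$, then $h_n-h_{n-1}=\mathcal O(\lambda/N)$. A smooth function of an $\mathcal O(1)$ quantity which stays in a fixed compact subset of its domain is $\mathcal O(1)$. Under (H1), $1-\alpha_{n-1}=(t_n-t_{n-1}+1)/t_n=\mathcal O(1/\tau)$. Hence
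$$h=\mathcal O(1)\quad\Longrightarrow\quad\mathcal Dh=\mathcal O\big(1/(N\tau)\big).\tag{A.16}$$

**Lemma A.3.** *Let $\varrho=\mathcal O(\lambda)$ and $\omega=\mathcal O(\tau^{-1/2})$ be real, with $\tau^{-1/2}\lesssim\omega\le2$. Let $Y_n=\varrho_n\mathrm e^{\mathrm i\theta_n}$, where $\theta_n-\theta_{n-1}=\omega_n$. Then for every interval $I\subset J_k$ and every $H\in[0,1]$,*
$$\Big|\sum_{n\in I}\big(\mathcal DY_n+\omega_n^2Y_n\big)\Big|\lesssim\frac\lambda\tau\min\big(1,|I|\tau^{-1/2}\big)\le\lambda\,\tau^{-1-H/2}|I|^H .$$

*Proof.* The summand equals $c_n\mathrm e^{\mathrm i\theta_{n-1}}$, with
$$c_n=(1+\omega_n^2)\varrho_n\mathrm e^{\mathrm i\omega_n}-2\varrho_{n-1}+\varrho_{n-2}\mathrm e^{-\mathrm i\omega_{n-1}}+(1-\alpha_{n-1})\big(\varrho_{n-1}-\varrho_{n-2}\mathrm e^{-\mathrm i\omega_{n-1}}\big).$$
Expand the exponentials to second order. Up to a term $\mathcal O(\lambda\tau^{-3/2})$, $c_n$ equals
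$$(\varrho_n-2\varrho_{n-1}+\varrho_{n-2})+\mathrm i(\varrho_n\omega_n-\varrho_{n-2}\omega_{n-1})+\tfrac12(\varrho_n\omega_n^2-\varrho_{n-2}\omega_{n-1}^2)+(1-\alpha_{n-1})(\varrho_{n-1}-\varrho_{n-2}).$$
These four terms have orders $\lambda/N^2$, $\lambda/(N\sqrt\tau)$, $\lambda/(N\tau)$ and $\lambda/(N\tau)$. As $N\ge\tau$, we get $c=\mathcal O(\lambda\tau^{-3/2})$. This gives the bound proportional to $|I|$.

The summand also equals $c'_n(\mathrm e^{\mathrm i\theta_n}-\mathrm e^{\mathrm i\theta_{n-1}})$, where $c'_n=c_n/(\mathrm e^{\mathrm i\omega_n}-1)=\mathcal O(\lambda/\tau)$. The supremum and the total variation of $c'$ on $J_k$ are $\lesssim\lambda/\tau$. Summation by parts gives the other bound. ∎

**The function.** Let $\mathcal H$ be the real Hilbert space of pairs $(X,Y)$, where $X\in\mathbb R$ and $Y=(Y^{k,\pm})_{k\ge0}$ is a square summable complex family. Set
$$g(X,Y)=\sum_{k,\pm}\frac{2^{-kd}}2\Big(1+\frac1{2\pm X}\Big)|Y^{k,\pm}|^2\qquad\text{if }|X|\le1\text{ and }\|Y\|\le1,$$
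and $g=+\infty$ otherwise. The map $(y,s)\mapsto|y|^2/s$ is convex for $s>0$. So $g$ is convex, l.s.c. and coercive, and it is differentiable in the interior of its domain. Its set of minimizers is $[-1,1]\times\{0\}$.

**The coordinate $X$.** Let $T_k$ be the general term of a divergent series in (4.2). Set $m_k=c_0\min(1,T_k)$ for $k\ge k_0$ and $m_k=0$ for $k<k_0$. Here $k_0$ is large and $c_0\in(0,\frac14]$ is small. None of the implicit constants below depends on $c_0$. We have $\sum m_k=\infty$.

Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,1.4]$ and to $1$ on $[1.6,\infty)$. Let $X_0=X_1=0$ and
$$X_n=X_N+\varsigma_km_k\,\psi(n/N)\qquad(n\in J_k).$$
Take $\varsigma_k=+1$ until $X_{2^{k+1}}\ge\frac14$, then $\varsigma_k=-1$ until $X_{2^{k+1}}\le-\frac14$, and so on. Each phase ends, because $\sum m_k=\infty$. Thus $|X_n|\le\frac12$ and $(X_n)$ does not converge.

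By (A.16), on $J_k$,
$$\mathcal DX_n=\frac{m_k}{N\tau}\Phi_n,$$
where $\Phi=\mathcal O(1)$ vanishes outside $[1.4N,\,1.6N+2]$.

**Case 1: the first series diverges.** Take $x_n=(X_n,0)$. Then $e_n=(-\mathcal DX_n,0)$. For $I\subset J_k$,
$$\|e(I)\|\lesssim m_k|I|N^{-1-d}\le m_kN^{-d-H}|I|^H\le c_0\mu_k|I|^H .$$
So (4.1) holds for $c_0$ small.

**Case 2: the second series diverges.** Fix a constant $K\ge1+\sup|\Phi|$, independent of $k$. Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $[1.2,1.8]$ and equal to $1$ on $[1.3,1.7]$. For $n\in J_k$, let all coordinates of $Y_n$ vanish except $Y^{k,\pm}_n$. Define these as in Lemma A.3, with
$$\varrho^\pm_n=(2\pm X_n)\,\varphi(n/N)\sqrt{\frac{m_k}N(K\pm\Phi_n)},\qquad(\omega_n^\pm)^2=\frac1\tau\Big(1+\frac1{2\pm X_n}\Big).$$
Put $Y_0=Y_1=0$ and $x_n=(X_n,Y_n)$. For $k_0$ large, $\|Y_n\|<1$. Near the ends of each $J_k$, $X_n$ is constant and $Y_n=0$, so the formulas for consecutive values of $k$ agree.

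The first component of (A.15) vanishes, because
$$-\partial_Xg(x_n)=\frac1{2\tau}\Big(\frac{(\varrho^+_n)^2}{(2+X_n)^2}-\frac{(\varrho^-_n)^2}{(2-X_n)^2}\Big)=\varphi(n/N)^2\,\frac{m_k\Phi_n}{N\tau}=\mathcal DX_n .$$
The only other components that can be nonzero are $-\mathcal DY^{k,\pm}_n-(\omega^\pm_n)^2Y^{k,\pm}_n$. Lemma A.3, with $\lambda=\sqrt{m_k/N}$, gives
$$\|e(I)\|\lesssim\sqrt{m_k}\;N^{-(1+2d+dH)/2}|I|^H\le\sqrt{c_0}\,\mu_k|I|^H .$$
Again (4.1) holds for $c_0$ small.

**Case 3: the third series diverges.** Use the construction of Case 2, and let $e'_n$ be the vector (A.15). For $n\in J_k$ it is supported on the coordinates $(k,\pm)$. Lemma A.3 with $|I|=1$ gives $\|e'_n\|^2\lesssim m_k/(N\tau^3)$.

Let $Q$ be the projection onto these two coordinates. The function $g-\frac1{2\tau}\|Q\,\cdot\|^2$ is convex. So, for every $z$,
$$g(z)-g(x_n)\ge\langle\nabla g(x_n),z-x_n\rangle+\frac1{2\tau}\|Q(z-x_n)\|^2\ge\langle\nabla g(x_n)+e'_n,z-x_n\rangle-\frac\tau2\|e'_n\|^2 .$$
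Since $\nabla g(x_n)+e'_n=y_{n-1}-x_n$, the same sequence is a run with zero gradient errors and type 2 precision
$$\varepsilon_n=\frac\tau2\|e'_n\|^2\lesssim m_kN^{-1-2d}\le c_0\bar\varepsilon_k .$$
For $c_0$ small, (4.1) holds.

In each case $(x_n)$ has no weak limit, since $(X_n)$ does not converge. ∎

### A.6. The example of Corollary 4.3

On $\mathbb R\times\mathbb C^2$, let $r=2+2d$ and
$$g(X,Y^+,Y^-)=\frac{|Y^+|^r}{r(2+X)}+\frac{|Y^-|^r}{r(2-X)}\qquad\text{if }|X|\le1,$$
with $g=+\infty$ otherwise. This function is l.s.c. and coercive. It is convex, because $y\mapsto|y|^{1+d}$ is convex and $(h,s)\mapsto h^2/s$ is convex and nondecreasing in $h\ge0$.

Take $f=0$ and $X_n=\frac12\sin(\ln n)$, which does not converge. By (A.16), $\mathcal DX=\mathcal O(N^{-1-d})$. It suffices to obtain errors (A.15) in $\mathcal C(\beta_*,H)$. We only need to define $x_n$ for large $n$, since finitely many errors do not affect membership in this class.

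If $\beta_*=d+H$, take $Y^\pm_n=0$. As in Case 1, $e\in\mathcal C(d+H,H)$.

Otherwise, define $Y_n^\pm$ as in Lemma A.3, with
$$(\varrho_n^\pm)^r=r(2\pm X_n)^2\Big(Kn^{-1-d}\pm\tfrac12\mathcal DX_n\Big),\qquad(\omega^\pm_n)^2=\frac{(\varrho_n^\pm)^{2d}}{2\pm X_n},$$
where $K$ is a large constant. Then $\varrho^\pm=\mathcal O(N^{-1/2})$ and $\varrho^\pm\gtrsim N^{-1/2}$. The hypotheses of Lemma A.3 therefore hold for large $N$, with $\lambda=N^{-1/2}$.

By construction, $-\partial_Xg(x_n)=\mathcal DX_n$ and $\nabla_{Y^\pm}g(x_n)=(\omega_n^\pm)^2Y_n^\pm$. So for every interval $I\subset J_k$,
$$\|e(I)\|\lesssim N^{-d-(1+dH)/2}|I|^H .$$
An interval contained in $[n,4n]$ meets at most three of the $J_k$. Hence $e\in\mathcal C(\beta_*,H)$. ∎
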